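# EXACT MINIMAX RISKS FOR THE MIXING DENSITY OF A MIXTURE OF MULTIVARIATE POWER SERIES DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

A random sample is drawn from a mixture of $d$-variate power series distributions. The mixing distribution is carried by a compact set $K$ with Lipschitz boundary inside the domain of convergence. For families with regular coefficients, including the Poisson, negative multinomial and logarithmic series families, and for normal location mixtures, we find the exact asymptotic minimax risk for the mixing density. This is done at an interior point under a local smoothness condition, and in $L_2$ over a Sobolev ball. Both risks are governed by a convex body of frequencies attached to each interior point of $K$, whose support function is the slope of an extremal plurisubharmonic function. For Poisson and normal mixtures, one estimator attains the global constant knowing only a box that contains $K$.

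*Key words and phrases.* Extremal function, minimax constant, mixing density, multivariate power series distribution, pluripotential theory.

## 1 Introduction

Let $d\ge1$, and let $K$ be the closure of a nonempty bounded open subset of $R^d$ with Lipschitz boundary. Suppose that $K\subset[0,\infty)^d$ and that the vector of counts $X$ satisfies

$$P(X=j)=\int_K x^j\phi(x)\psi(j)\,dG(x),\qquad j\in\{0,1,2,\dots\}^d. \tag{1}$$

The coefficients $\psi(j)>0$ are known, $1/\phi(z)=\sum_j\psi(j)z^j$, and $G$ is an unknown probability distribution on $K$. We use multi-index notation and write $\|\cdot\|_E$ for the supremum norm on $E$. Except in Corollary 2, one of the following conditions is assumed.

**(A)** For some $\tau>0$, $\log\psi(j)\sim-\tau|j|\log|j|$ as $|j|\to\infty$. In this case put $\sigma_n=\log n/(\tau\log\log n)$.

**(B)** The domain of convergence $D\subset C^d$ of $1/\phi$ is bounded and contains $K$, and $\log(\psi(j)\|z^j\|_D)=o(|j|)$. In this case put $\sigma_n=(\log n)/2$.

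The last requirement in (B) says that Cauchy's coefficient inequalities are sharp on the exponential scale.

EXAMPLE 1 (Poisson mixture). Given $x$, the coordinates of $X$ are independent Poisson variables with means $x_l$. Then $\psi(j)=1/j!$ and (A) holds with $\tau=1$.

EXAMPLE 2 (Negative multinomial mixture). Take $\psi(j)=\Gamma(\nu+|j|)/[\Gamma(\nu)j!]$ with $\nu>0$. Then $D=\{z:\sum|z_l|<1\}$, and (B) holds whenever $K\subset D$.

EXAMPLE 3 (Logarithmic series mixture). The same is true for $\psi(j)=|j|!/[j!(|j|+1)]$.

EXAMPLE 4 (Normal location mixture). Given $x$, let $X$ be $N(x,I)$, with $K$ anywhere in $R^d$. This model is not of the form (1), but our proofs cover it. We count it under (A), with $\tau=1$ and $\phi\equiv1$.

Let $X_1,\dots,X_n$ be independent copies of $X$. For $d=1$, Loh (1992) asked how accurately the density $g$ of $G$ can be estimated, both at a point and globally. Our purpose is to answer both questions in every dimension, with exact constants.

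Fix $r,M>0$ and a ball $\{|x-a|\le\delta\}\subset\operatorname{int}K$. Let $\mathcal G(a,\delta,M)$ consist of the distributions on $K$ which have on this ball a density $g$ with

$$|g(x)-P(x)|\le M|x-a|^r$$

for some polynomial $P$ of degree less than $r$. For $d=r=1$ this is Loh's local Lipschitz condition. Next, write $g^*(\xi)=\int e^{i\xi\cdot x}g(x)dx$ and

$$S(g)^2=(2\pi)^{-d}\int|\xi|^{2r}|g^*(\xi)|^2d\xi .$$

Let $\mathcal F(M)$ consist of the probability densities on $R^d$ that vanish off $K$ and have $S(g)\le M$. Let $M_0$ be the infimum of $S$ over all probability densities vanishing off $K$.

We attach to each $a\in\operatorname{int}K$ a symmetric convex body $B(a)$, called the *resolution body*. Near $a$, oscillations of $g$ with frequencies inside $\sigma_nB(a)$ can be recovered, and those outside cannot be detected. We prove that

$$\inf_{\hat T_n}\sup_{G\in\mathcal G(a,\delta,M)}E[\hat T_n-g(a)]^2\sim M^2\,C_r(B(a))^2\,\sigma_n^{-2r}, \tag{2}$$

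and that, for $M>M_0$,

$$\inf_{\hat T_n}\sup_{g\in\mathcal F(M)}E\int[\hat T_n(x)-g(x)]^2dx\sim(M^2-M_0^2)\,(\beta\sigma_n)^{-2r}. \tag{3}$$

Here $\beta$ is the radius of the largest ball contained in every $B(a)$. The constant $C_r(B)$ is the infimum of $\int|v|^r|k(v)|dv$ over the *admissible kernels*. These are the real Schwartz functions $k$ such that $k^*$ has compact support in $\operatorname{int}B$ and $\int kP=P(0)$ for every polynomial of degree less than $r$.

In several cases the body is explicit. Under (A), $\beta=2/\operatorname{diam}K$ for convex $K$, and at the centre of a symmetric convex $K$ the resolution body is the polar body. In Examples 2 and 3, (2) extends to mixing distributions on the whole parameter simplex, and $B(a)$ is then a Fisher information ellipsoid.

For univariate power series mixtures, Loh's bounds were sharpened to optimal or nearly optimal rates by Zhang (1995) and Loh and Zhang (1996). Hengartner (1997) found the $L_2$ rate for the Poisson family. Roueff and Rydén (2005) proved asymptotic minimax efficiency in that family, over classes defined through polynomial approximation. Rates for likelihood methods are given by Han, Miao and Shen (2021) and Lim and Han (2024). For multivariate power series mixtures, Balabdaoui, Besdziek and Wang (2025) study the mixture probabilities and leave the inverse problem aside.

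In deconvolution, optimal rates go back to Carroll and Hall (1988), Zhang (1990) and Fan (1991). Sharp constants for supersmooth errors were obtained by Efromovich (1997) and Butucea and Tsybakov (2008). Those arguments use the fact that the Fourier transform diagonalizes the problem. A support restriction destroys this property and changes the rate; see Meister (2007) and Wu and Yang (2020).

We use pluripotential theory instead. Its connection with the size of classes of analytic functions is due to Zakharyuta; see Nivoche (2004). Slopes of the extremal function of a real set were studied by Bedford and Taylor (1986) and Baran (1995). Burns, Levenberg, Ma'u and Révész (2010) showed that these slopes exist as limits for convex bodies. We need a locally uniform version for nonconvex sets and for relative extremal functions, which is Theorem 1.

Section 2 constructs the resolution body. Section 3 gives estimators attaining (2) and (3), and Section 4 gives the matching lower bounds. Section 5 computes examples. Two technical lemmas are proved in the Appendix. Throughout, $\sigma=\sigma_n$, and $c,C$ are positive constants that may change from line to line.

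## 2 The resolution body

We abbreviate "plurisubharmonic" to psh. Under (A), let $\Omega=C^d$ and

$$u=\sup\{v:\ v\text{ psh on }C^d,\ v\le0\text{ on }K,\ v(z)\le\log(1+|z|)+O(1)\}.$$

Under (B), consider the points $z$ such that $|z_l|^2<x_l|w_l|$, $1\le l\le d$, for some $x\in K$ and $w\in D$. Let $\Omega$ be the smallest logarithmically convex complete Reinhardt domain containing them. Thus $\Omega$ is a geometric mean of $K$ and $D$:

$$\|z^j\|_\Omega^2=\|x^j\|_K\,\|z^j\|_D. \tag{4}$$

It is bounded and pseudoconvex, and $\lambda\bar\Omega\subset\Omega$ for $0<\lambda<1$. Choose $\lambda<1$ with $K\subset\lambda^2D$. Taking $w=x/\lambda^2$ shows that $\operatorname{int}K\subset\lambda\bar\Omega$, and so $K\subset\Omega$. Put

$$u=\sup\{v:\ v\text{ psh on }\Omega,\ v\le0\text{ on }K,\ v\le1\text{ on }\Omega\}.$$

The set $K$ satisfies a cone condition and, being real, is polynomially convex. The following facts are therefore standard [Klimek (1991), Sections 4.5, 5.1 and 5.3]. The function $u$ is continuous, psh and nonnegative, it vanishes exactly on $K$, and $u(\bar z)=u(z)$. The sets $L_b=\{u\le b\}$, $0<b<1$, are compact. Under (A), $u(z)=\log(1+|z|)+O(1)$, and $u$ is the supremum of $(\deg P)^{-1}\log|P|$ over nonconstant polynomials with $\|P\|_K\le1$.

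If $v$ is psh near $L_b$, then

$$v\le0\text{ on }K\ \text{ and }\ v\le b\text{ on }L_b\quad\text{imply}\quad v\le u\text{ on }L_b. \tag{5}$$

Indeed, for $0<\lambda<1$ the function equal to $\max(\lambda v,u)$ on $L_b$ and to $u$ elsewhere competes in the definition of $u$. In particular, $u(z)\ge c|\operatorname{Im}z|$ on $L=L_{1/2}$.

**Theorem 1** *For each $a\in\operatorname{int}K$ there is a norm $|\cdot|_a$ on $R^d$ such that*

$$u(x+iy)/|y|_a\to1\qquad\text{as }x\to a,\ y\to0,\ y\ne0 .$$

PROOF. We compose $u$ with maps close to the identity, a variant of the translation argument of Walsh (1968). Let $\eta>0$. By (5) and the continuity of $u$, every polynomial map $\Phi$ which sends $K$ into $K$ and is sufficiently close to the identity on $L$ satisfies

$$u\circ\Phi\le(1+\eta)u\quad\text{on }L. \tag{6}$$

Since $\partial K$ is Lipschitz, a partition of unity gives a continuous vector field $V_0$ on $K$, zero near $a$, and an $\eta_0>0$ with this property: $x+\varepsilon v\in\operatorname{int}K$ whenever $x\in K$, $|v-V_0(x)|\le\eta_0$ and $0<\varepsilon\le\eta_0$. Approximate $V_0(x)/|x-a|^2$ by polynomials and multiply by $|x-a|^2$. This yields a real polynomial field $V$ with $V(a)=0$ and $V'(a)=0$, such that $\Phi_\varepsilon(z)=z+\varepsilon V(z)$ maps $K$ into $\operatorname{int}K$.

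Suppose that $z_m=x_m+iy_m$ and $z_m'=x_m'+iy_m'$ tend to $a$, with $y_m\ne0$ and $|y_m'-y_m|=o(|y_m|)$. Fix $\varepsilon$ small in terms of $\eta$. Since $\operatorname{Im}\Phi_\varepsilon(z_m)=y_m+o(|y_m|)$, there are real affine maps $A_m$, tending to the identity, with $A_m\Phi_\varepsilon(z_m)=z'_m$. For large $m$, (6) applies to $A_m\Phi_\varepsilon$ and gives $u(z_m')\le(1+\eta)u(z_m)$. By symmetry, and because $\eta$ is arbitrary,

$$u(z_m')/u(z_m)\to1. \tag{7}$$

Now fix $y\neq0$. Put $\mu(t)=u(a+ity)/t$ and $\bar\mu=\limsup_{t\downarrow0}\mu(t)$. On a small upper half-disc of radius $\rho$, the function $\zeta\mapsto u(a+\zeta y)$ is subharmonic and vanishes on the diameter. Comparison with the harmonic function having the same boundary values shows that $\bar\mu<\infty$ and that

$$\bar\mu\le\frac2{\pi\rho}\int_0^\pi u(a+\rho e^{i\vartheta}y)\sin\vartheta\,d\vartheta=(1+o(1))\frac2\pi\int_0^\pi\mu(\rho\sin\vartheta)\sin^2\vartheta\,d\vartheta$$

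as $\rho\to0$. The equality follows from (7).

Suppose $\mu(\rho_m)\le\bar\mu-2\gamma$ for some $\gamma>0$ and $\rho_m\to0$. By (7), $\mu(\rho_m\sin\vartheta)\le\bar\mu-\gamma$ for large $m$ and all $\vartheta$ in a fixed interval about $\pi/2$. Elsewhere it is at most $\bar\mu+o(1)$. This contradicts the last display. Hence $|y|_a=\lim_{t\downarrow0}\mu(t)$ exists. It is even and positively homogeneous, and $|y|_a\ge c|y|$.

By (7) again, $u(x_m+it_my_m)/t_m\to|y|_a$ whenever $x_m\to a$, $t_m\downarrow0$ and $y_m\to y\ne0$. This gives the continuity of $|\cdot|_a$ and the asserted limit. Finally, $u(a+tz)/t\to|\operatorname{Im}z|_a$ locally uniformly, so the limit is psh. A psh function of $\operatorname{Im}z$ alone is convex. □

We can now define

$$B(a)=\{\xi:\ \xi\cdot y\le|y|_a\text{ for all }y\},\qquad\beta=\inf\{|y|_a:\ a\in\operatorname{int}K,\ |y|=1\}>0 .$$

For every $s<1$,

$$u(z)\ge s\beta|\operatorname{Im}z|\quad\text{on a complex neighbourhood of }K. \tag{8}$$

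To see this, note that Theorem 1 gives the inequality near the compact set $\Phi_\varepsilon(K)\subset\operatorname{int}K$. It transfers to $K$, with an arbitrarily small loss in $s$, by (6) and the bound $|\operatorname{Im}\Phi_\varepsilon(z)|\ge(1-C\varepsilon)|\operatorname{Im}z|$ on $L$.

## 3 Mixing density kernel estimators

Write $E_x$ for expectation given the parameter value $x$. The kernel estimator of Loh (1992) is built from exactly unbiased estimators of $\phi(x)e^{i\xi\cdot x}$. We ask only for a bias that is exponentially small on $K$, and this permits higher frequencies.

Put $t_j(X)=1\{X=j\}/\psi(j)$ in model (1), and let $t_j$ be the Hermite polynomial $He_j$ in Example 4. Then $E_xt_j=\phi(x)x^j$. Under (A), uniformly for $x$ in bounded parameter sets,

$$\max_{|j|\le s\sigma+C}E_xt_j^2\le n^{s+o(1)},\qquad s>0. \tag{9}$$

For (1) this follows from $E_xt_j^2=\phi(x)x^j/\psi(j)$. For Example 4 it follows from

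$$E[He_j(Z)^2e^{C|Z|}]\le C_1^{|j|+1}j!,\qquad Z\sim N(0,I), \tag{10}$$

which is a consequence of the Cauchy–Schwarz inequality and the hypercontractive bound $EHe_j(Z)^4\le9^{|j|}j!^2$.

**Lemma 1** *Fix $0<s<1$, $\gamma>0$, $C>0$ and a compact subset of $\Omega$. Let $F$ be smooth and supported in that set, with*

$$|F|\le Ce^{s\sigma u},\qquad|\bar\partial F|\le Ce^{s\sigma u-\gamma\sigma}. \tag{11}$$

*Then for $n\ge n_0$ there is a complex-valued statistic $t$ such that*

$$\sup_{x\in K}|E_xt-\phi(x)F(x)|\le e^{-c\sigma},\qquad\sup_{x\in K}E_x|t|^2\le n^{1-c}.$$

*The constants $c>0$ and $n_0$ do not otherwise depend on $F$.*

The proof is given in the Appendix.

Fix an integer $N>\max(r+1,d/r)$. Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to one near $a$ and supported in $\{|x-a|<\delta\}$. Define the window

$$w_n(x)=\chi(x)e^{-\sigma q(x)},\qquad q(z)=\Big[\sum_l(z_l-a_l)^2\Big]^N .$$

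For $z=x+iy$ and $v\in R^d$,

$$\operatorname{Re}q(z)\ge|x-a|^{2N}-C|y||z-a|^{2N-1}, \tag{12}$$

$$0\le1-w_n(a+v/\sigma)\le\min(1,\,C\sigma^{1-2N}|v|^{2N}). \tag{13}$$

The constant $C_r(B)$ decreases as $B$ grows, and $C_r(\lambda B)=\lambda^{-r}C_r(B)$. It is finite, since one may take $k^*=1$ near zero. It is also positive. Indeed, let $f$ be a Schwartz function with $f(0)=1$ and $f^*=0$ on $B$, and let $P$ be its Taylor polynomial of degree $\lceil r\rceil-1$. Then $1=\int k(P-f)\le C\int|v|^r|k|$ for every admissible $k$.

**Theorem 2** *Under (A) or (B), there are estimators $\hat g_n(a)$ such that*

$$\limsup_{n\to\infty}\ \sigma_n^{2r}\sup_{G\in\mathcal G(a,\delta,M)}E[\hat g_n(a)-g(a)]^2\le M^2C_r(B(a))^2 .$$

PROOF. Let $k$ be admissible for $B(a)$. Then $k$ is entire, and $|k(\sigma(z-a))|\le C\exp(s_0\sigma|y|_a)$ for some $s_0<1$. Fix $s\in(s_0,1)$. By Theorem 1 and (12), there is a $\rho>0$ such that

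$$s_0|y|_a-\operatorname{Re}q(z)\le su(z)-c|y|-|x-a|^{2N},\qquad|z-a|\le\rho .$$

Let $\omega$ be a smooth cutoff on $C^d$, supported in this ball and equal to one for $|z-a|\le\rho/2$. Then

$$F(z)=\omega(z)\,k(\sigma(z-a))\,e^{-\sigma q(z)}/\phi(z)$$

satisfies (11), because $\bar\partial F$ vanishes for $|z-a|\le\rho/2$. On $K$, the function $\phi F$ differs from $k(\sigma(x-a))w_n(x)$ by $O(e^{-c\sigma})$. With $t$ from Lemma 1, set

$$\hat g_n(a)=\sigma^dn^{-1}\sum_{i=1}^n\operatorname{Re}t(X_i).$$

Its variance is at most $\sigma^{2d}n^{-c}$, and

$$E\hat g_n(a)=\int k(v)\,w_n(a+v/\sigma)\,g(a+v/\sigma)\,dv+O(\sigma^de^{-c\sigma}).$$

The polynomials $P$ in the definition of $\mathcal G(a,\delta,M)$ have uniformly bounded coefficients, because $\int_{|x-a|\le\delta}|P|\le C$. Write $g=P+(g-P)$, and use (13) and the moment conditions on $k$. The absolute bias is then at most

$$M\sigma^{-r}\int|v|^r|k(v)|dv+O(\sigma^{1-2N})$$

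uniformly in $G$. Since $2N-1>r$, the theorem follows on letting $k$ run sufficiently slowly through a minimizing sequence. □

**Theorem 3** *Under (A) or (B), there are estimators $\hat g_n$, not depending on $r$ or $M$, such that for all $r>0$ and $M>M_0$,*

$$\limsup_{n\to\infty}\ (\beta\sigma_n)^{2r}\sup_{g\in\mathcal F(M)}E\int(\hat g_n-g)^2\le M^2-M_0^2. \tag{14}$$

PROOF. Fix $0<s_0<s_1<1$ and $s\in(s_0/s_1,1)$. Let $\omega$ be a smooth cutoff equal to one near $K$. We take its support inside a neighbourhood where $1/\phi$ is holomorphic and (8) holds with $s_1$. For $|\xi|\le s_0\beta\sigma$, put

$$F_\xi(z)=\omega(z)e^{i\xi\cdot z}/\phi(z).$$

On the support of $\omega$ we have $|e^{i\xi\cdot z}|\le e^{(s_0/s_1)\sigma u}$. On the support of $\bar\partial\omega$, the function $u$ is bounded away from zero. So (11) holds uniformly in $\xi$, and Lemma 1 provides statistics $t_\xi$. Using a fine grid, we may take them piecewise constant in $\xi$. Define

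$$\hat g_n(x)=\operatorname{Re}\ (2\pi)^{-d}\int_{|\xi|\le s_0\beta\sigma}e^{-i\xi\cdot x}\,n^{-1}\sum_{l=1}^nt_\xi(X_l)\,d\xi .$$

By Plancherel's identity, its risk is at most

$$O(e^{-c\sigma})+(s_0\beta\sigma)^{-2r}\Big\{M^2-(2\pi)^{-d}\int_{|\xi|\le s_0\beta\sigma}|\xi|^{2r}|g^*(\xi)|^2d\xi\Big\}. \tag{15}$$

The subtracted term is at least $M_0^2-o(1)$, uniformly over densities on $K$. Otherwise weak compactness and Fatou's lemma would produce a distribution on $K$ with $S<M_0$. Such a distribution has a square integrable density, which contradicts the definition of $M_0$.

Finally, let $s_0\uparrow1$ so slowly that the first term of (15) stays $O(e^{-\sqrt\sigma})$. This choice involves neither $r$ nor $M$. □

REMARK. The statistics of Lemma 1 need not be computed. Let $\tilde G$ be any estimator that is a distribution on $K$, and let $H$ be the Hellinger distance between the fitted and true mixtures. Lemma 1 gives $|\int\phi F\,d(\tilde G-G)|\le2e^{-c\sigma}+Cn^{(1-c)/2}H$. So if $\sup_GEH^2\le n^{-1+o(1)}$, smoothing $\tilde G$ with the kernels above attains the same bounds.

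The constant $\beta$ depends on $K$. Under (A), however, the positivity of $G$ can replace the knowledge of $K$.

**Theorem 4** *Assume (A), and let $K_0$ be a compact box of parameter values. There are estimators, depending only on the family and on $K_0$, which satisfy (14) for every $K\subset K_0$ as in Section 1, every $r>0$ and every $M>M_0$.*

PROOF. Put $v_j=\sup_{K_0}E_xt_j^2$. Let $\mathcal C_n$ be the set of distributions $G'$ on $K_0$ such that

$$\Big|\int\phi\,x^jdG'-n^{-1}\sum_it_j(X_i)\Big|\le e^\sigma(v_j/n)^{1/2},\qquad|j|\le\sigma .$$

By Chebyshev's inequality, $P(G\notin\mathcal C_n)\le C\sigma^de^{-2\sigma}$.

Retain a frequency $\xi$ if $|\xi|\le\sigma^2$ and the set $\{\int e^{i\xi\cdot x}dG':G'\in\mathcal C_n\}$ is nonempty with diameter at most $e^{-\sqrt\sigma}$. At a retained frequency, estimate the real and imaginary parts of $g^*(\xi)$ by the midpoints of their ranges over this set. Elsewhere use zero. Let $\hat g_n$ be the real part of the inverse Fourier transform.

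The loss is always $O(\sigma^{2d})$, so the event $G\notin\mathcal C_n$ is negligible. On its complement, the retained frequencies contribute $O(\sigma^{2d}e^{-2\sqrt\sigma})$. In view of (15), it suffices to show that for each $s_0<1$ and large $n$, all $|\xi|\le s_0\beta\sigma$ are retained when $G\in\mathcal C_n$.

Take $s$ and $F_\xi$ as in the proof of Theorem 3, and let $G,G'\in\mathcal C_n$. By (9), every polynomial $Q$ of degree at most $s\sigma+C$ with coefficients bounded by $C^\sigma$ satisfies

$$\Big|\int\phi Q\,d(G'-G)\Big|\le n^{-c}. \tag{16}$$

The proof of Lemma 1 gives such a polynomial $T$ approximating $F_\xi$ as in (20). Since $u$ is bounded away from zero where $\omega\ne1$, there is a $\gamma'>0$ with

$$|e^{i\xi\cdot x}-\phi(x)T(x)|\le Ce^{s\sigma u(x)-\gamma'\sigma},\qquad x\in K_0.$$

By the polynomial description of $u$ and compactness, there are finitely many polynomials $P_l$ of a common degree $m$ such that $\|P_l\|_K\le1$ and $\max_lm^{-1}\log|P_l|\ge u-\gamma'/2$ on $K_0$. Put

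$$Q(x)=\sum_l|P_l(x)|^{2\lceil s\sigma/(2m)\rceil}.$$

This is a polynomial in the real variable $x$ to which (16) applies. It is at most $C$ on $K$ and at least $ce^{s\sigma u-\gamma'\sigma/2}$ on $K_0$. Hence $\int Q\,dG'\le C$, and so $\int|e^{i\xi\cdot x}-\phi T|\,d(G+G')\le Ce^{-\gamma'\sigma/2}$. Applying (16) to $T$, we conclude that

$$\Big|\int e^{i\xi\cdot x}d(G'-G)\Big|\le Ce^{-\gamma'\sigma/2}+n^{-c}.$$

Thus $\xi$ is retained for large $n$. □

## 4 Lower bounds

We use the two-point method. Its link with optimal recovery through duality comes from Donoho and Liu (1991) and Donoho (1994). The main step is to show that an oscillation with frequencies outside $\sigma B(a)$ becomes undetectable after an exponentially small correction.

Call a probability density $g_0$ on $K$ a *reference density* if $g_0(x)\ge c\operatorname{dist}(x,\partial K)^N$. For an integrable function $h$ on $K$, let $p_h$ be the signed mixture with mixing density $h$. Write $p_0=p_{g_0}$, and let $\|\cdot\|$ denote the norm of real $L_2(p_0)$. Let $\mathcal H$ be the set of real functions in $C^N(R^d)$ that vanish off $K$ and whose derivatives of orders $0,\dots,N$ are bounded by one. By Taylor's theorem, $|h|\le Cg_0$ for all $h\in\mathcal H$.

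**Lemma 2** *Let $g_0$ be a reference density. There is a complex neighbourhood $U$ of $K$ such that, for every $t\in L_2(p_0)$, the function $T(x)=E_xt$ extends holomorphically to $U$, and $\|T\|_K\le C\|t\|$. If*

$$\|t\|\le\sqrt n\quad\text{and}\quad\sup_{h\in\mathcal H}\Big|\int hT\Big|\le1, \tag{17}$$

*then $|T|\le e^{\sigma u+o(\sigma)}$ on $U$, uniformly in $t$.*

The proof is given in the Appendix. By the *spectrum* of a function we mean the support of its distributional Fourier transform.

**Proposition 1** *Let $g_0$ be a reference density. Let $f$ be a real measurable function, bounded in modulus by a polynomial, whose spectrum is disjoint from $B(a)$. Put $f_n(x)=f(\sigma(x-a))w_n(x)$. Then there is a $c>0$ and, for large $n$, there are $h_n\in\mathcal H$ and $m_n\in[-1,1]$ such that*

$$\Delta_n=f_n-e^{-c\sigma}(h_n+m_ng_0)$$

*satisfies $\int\Delta_n=0$ and $n\|p_{\Delta_n}/p_0\|^2\le e^{-2c\sigma}$.*

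PROOF. We first show that, for some $c>0$, all large $n$ and all $t$ satisfying (17),

$$\Big|\int f_nT\Big|<e^{-c\sigma}. \tag{18}$$

The argument is a contour shift of the kind used in analytic microlocal analysis [Sjöstrand (1982)].

Choose $\varepsilon>0$ so that the spectrum of $f$ misses $(1+3\varepsilon)B(a)$. We have $\int f_nT=\int fJ$, where $J(v)=\sigma^{-d}(Tw_n)(a+v/\sigma)$ and

$$J^*(\xi)=\int e^{i\sigma\xi\cdot(x-a)}\,T(x)\,\chi(x)\,e^{-\sigma q(x)}dx .$$

If $\xi\notin(1+\varepsilon)B(a)$, there is a unit vector $y$ with $\xi\cdot y\ge(1+\varepsilon)|y|_a$. By Theorem 1 and (12), there are $\rho,c_1>0$, independent of $\xi$, such that $\chi=1$ on $\{|x-a|\le\rho\}$ and

$$u(x+i\lambda y)-\lambda\,\xi\cdot y-\operatorname{Re}q(x+i\lambda y)\le-c_1\lambda-|x-a|^{2N}$$

for $|x-a|\le\rho$ and $0\le\lambda\le\rho$. We take $\rho$ so small that this cylinder lies in $U$.

By Stokes' theorem, the integral over the base $\lambda=0$ can be replaced by integrals over the top $\lambda=\rho$ and the side $|x-a|=\rho$. On both, the integrand is exponentially small by Lemma 2. It is also exponentially small for real $x$ with $|x-a|>\rho$, since $\|T\|_K\le e^{o(\sigma)}$. Differentiation in $\xi$ only introduces powers of $\sigma(z-a)$. So there is a $c_2>0$ such that each derivative of $J^*$ is $O(e^{-c_2\sigma})$, uniformly off $(1+\varepsilon)B(a)$.

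On the other hand, Lemma 2, Cauchy's estimates and the continuity of $u$ bound each derivative of $T$ on $K$ by $e^{o(\sigma)}$. Integration by parts then bounds each derivative of $J^*$ by $e^{o(\sigma)}(1+|\xi|)^{-m}$, for every $m$.

Let $\vartheta$ be a smooth function equal to zero on $(1+\varepsilon)B(a)$ and to one off $(1+2\varepsilon)B(a)$. Taking the geometric mean of the two bounds, we see that every Schwartz seminorm of $\vartheta J^*$ is $O(e^{-c_2\sigma/3})$. The tempered distribution $f^*$ is supported in the interior of $\{\vartheta=1\}$, and $B(a)$ is symmetric. Parseval's formula therefore gives (18) with $c=c_2/4$.

Now consider the open convex subset of $L_2(p_0)$

$$e^{-c\sigma}\{p_h/p_0+R:\ h\in\mathcal H,\ \|R\|<n^{-1/2}\}.$$

If it did not contain $p_{f_n}/p_0$, the separation theorem would give $t\ne0$ with

$$\int f_nT\ge e^{-c\sigma}\Big(\sup_{h\in\mathcal H}\Big|\int hT\Big|+n^{-1/2}\|t\|\Big).$$

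Scaling $t$ so that the bracket equals one contradicts (18). Hence some $h_n\in\mathcal H$ makes $R_n=p_{f_n-e^{-c\sigma}h_n}/p_0$ satisfy $\|R_n\|\le n^{-1/2}e^{-c\sigma}$. Let $e^{-c\sigma}m_n$ be the mean of $R_n$ under $p_0$. Subtracting the mean does not increase the norm, and the proposition follows. □

Suppose that $\lambda_n$ is bounded and that $g_\pm=g_0\pm\lambda_n\Delta_n\ge0$. Then $g_\pm$ are probability densities, and their mixtures have $\chi^2$ divergence $o(1/n)$ from $p_0$. So the laws $P_\pm$ of the sample satisfy $\int\min(dP_+,dP_-)\to1$. For a parameter with values $\theta_\pm$ in a Hilbert space, the parallelogram law gives

$$\max_\pm E_\pm|\hat T_n-\theta_\pm|^2\ge\tfrac14|\theta_+-\theta_-|^2\int\min(dP_+,dP_-). \tag{19}$$

**Theorem 5** *Under (A) or (B),*

$$\liminf_{n\to\infty}\ \sigma_n^{2r}\inf_{\hat T_n}\sup_{G\in\mathcal G(a,\delta,M)}E[\hat T_n-g(a)]^2\ge M^2C_r(B(a))^2 .$$

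*Consequently (2) holds.*

PROOF. Fix $b>1$. Let $\mathcal K$ be the space of real Schwartz functions with compact spectrum in $\operatorname{int}(bB(a))$. The map sending $k\in\mathcal K$ to its moments of order less than $r$ is onto. The infimum of $\int|v|^r|k|$ over kernels with given moments is a seminorm of those moments. Take a supporting linear functional of this seminorm at the moments of the unit mass at zero. It is a polynomial $P$ of degree less than $r$ such that

$$P(0)=b^{-r}C_r(B(a)),\qquad\Big|\int kP\Big|\le\int|v|^r|k|\quad\text{for all }k\in\mathcal K .$$

The Hahn–Banach theorem in $L_1(|v|^rdv)$ now gives a real function $f$ with $|f(v)-P(v)|\le|v|^r$ and $\int kf=0$ for all $k\in\mathcal K$. Its spectrum is disjoint from $B(a)$.

Apply Proposition 1 to this $f$, with $g_0$ uniform on $K$. Put $\lambda_n=M'\sigma^{-r}$, where $0<M'<M$. Since

$$\sigma^{-r}|f_n(x)|\le C(\sigma^{-r}+|x-a|^r)e^{-\sigma|x-a|^{2N}}\to0$$

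uniformly, $g_\pm\ge0$ for large $n$. By (13), and because $\deg P<r<2N$,

$$|f_n(a+v/\sigma)-P(v)|\le|v|^r+|P(v)|\min(1,C\sigma^{1-2N}|v|^{2N})\le(1+o(1))|v|^r$$

uniformly in $v$. Also, $h_n$ differs from its Taylor polynomial of degree $\lceil r\rceil-1$ at $a$ by at most $C|x-a|^r$. Thus both alternatives belong to $\mathcal G(a,\delta,M)$ for large $n$, and

$$g_+(a)-g_-(a)=2M'\sigma^{-r}[P(0)+o(1)].$$

Apply (19), and let $M'\uparrow M$ and $b\downarrow1$. □

**Theorem 6** *Under (A) or (B), if $M>M_0$, then*

$$\liminf_{n\to\infty}\ (\beta\sigma_n)^{2r}\inf_{\hat T_n}\sup_{g\in\mathcal F(M)}E\int(\hat T_n-g)^2\ge M^2-M_0^2 .$$

*Consequently (3) holds.*

PROOF. The $N$th power of the regularized distance to the complement of $\operatorname{int}K$ [Stein (1970), Chapter VI] belongs to $C^{N-1}(R^d)$. After normalization it is a reference density with $S<\infty$. Let $0<\varepsilon<M-M_0$. Mixing a small amount of this density with a near minimizer of $S$, we get a reference density $g_0$ with $S(g_0)<M_0+\varepsilon$.

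By the definition of $\beta$, there are $a\in\operatorname{int}K$ and $\xi\notin B(a)$ with $|\xi|<\beta+\varepsilon$. Apply Proposition 1 at this point, with a small $\delta$ and $f(v)=\cos(\xi\cdot v)$.

Put $\ell=\sigma^{-1/(2N)}$. The functions $w_n(a+\ell v)$ converge to $\exp(-|v|^{2N})$ in the Schwartz topology, and $\sigma\ell\to\infty$. Therefore

$$\int f_n^2\asymp\ell^d,\qquad S(f_n)^2\sim(\sigma|\xi|)^{2r}\int f_n^2 .$$

The same relations hold for $\Delta_n$.

Choose $A>0$ with $A^2<M^2-S(g_0)^2$, and set $\lambda_n=A/S(\Delta_n)$. Then $\lambda_n\asymp\sigma^{-r+d/(4N)}\to0$. The density $g_0$ is bounded below on the support of $\chi$, and $|h_n|\le Cg_0$. Hence $g_\pm\ge0$ for large $n$.

The sequence $\lambda_n\Delta_n$ tends to zero in $L_2$ and is bounded in the norm $S$. Its inner product with $g_0$ in that norm thus tends to zero. It follows that $S(g_\pm)^2\to S(g_0)^2+A^2<M^2$, so that $g_\pm\in\mathcal F(M)$ for large $n$. By (19), the minimax risk is at least

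$$(1+o(1))\,\lambda_n^2\int\Delta_n^2\sim A^2(\sigma|\xi|)^{-2r}.$$

Let $A^2\uparrow M^2-S(g_0)^2$, and then let $\varepsilon\downarrow0$. □

## 5 Explicit constants

**Corollary 1** *Assume (A).*

*(i) If $K$ is convex, then $\beta=2/\operatorname{diam}K$. For Poisson and normal mixtures with $M>M_0$, the minimax risk in (3) is therefore asymptotic to*

$$(M^2-M_0^2)\Big(\frac{\operatorname{diam}K\cdot\log\log n}{2\log n}\Big)^{2r}.$$

*(ii) If $K$ is also symmetric about a point $e$, and $K^\circ$ is the polar body of $K-e$, then $B(a)$ is the convex hull of*

$$\{\xi\,[1-(\xi\cdot(a-e))^2]^{-1/2}:\ \xi\in K^\circ\}.$$

PROOF. Let $\mathrm g_I$ be the Green function, with pole at infinity, of an interval $I=[\alpha_1,\alpha_2]$. Its normal derivative at an interior point $x$ is $[(x-\alpha_1)(\alpha_2-x)]^{-1/2}$. This is at least $2/|I|$, with equality at the midpoint.

For a unit vector $y$, let $I=\{y\cdot x:x\in K\}$. Then $u(z)\ge\mathrm g_I(y\cdot z)$, and so $|y|_a\ge2/\operatorname{diam}K$. Conversely, take a segment in $\operatorname{int}K$ with length close to $\operatorname{diam}K$. On its complex line, $u$ is at most the Green function of the segment. Evaluating the slope at the midpoint proves (i).

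For (ii), differentiate the formula $u(z)=\max_{\xi\in K^\circ}\mathrm g_{[-1,1]}(\xi\cdot(z-e))$ of Lundin (1985). □

REMARK. For the Poisson mixture on the box $\prod_l[0,\alpha_l]$, we have $u(z)=\max_l\mathrm g_{[0,\alpha_l]}(z_l)$ [Klimek (1991), Section 5.1], and hence

$$B(a)=\Big\{\xi:\ \sum_l|\xi_l|\sqrt{a_l(\alpha_l-a_l)}\le1\Big\}.$$

Thus the resolution body is not a product set, even though both the family and the support are products. Resolution used in one coordinate is lost to the others. The body also depends on parts of $K$ far from $a$.

In Loh's versions of Examples 2 and 3, the support of $G$ reaches the boundary of the domain of convergence. The local result extends to that situation.

**Corollary 2** *In Example 2 or 3, let $G$ range over distributions on the whole simplex $\{x\ge0:\sum x_l<1\}$, and let $K$ be the closure of the simplex. Write $a_0=1-\sum a_l$. Then (2) holds with $\sigma_n=(\log n)/2$ and with $B(a)$ determined by the norm*

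$$|y|_a=\frac2\pi\Big[\sum_l\frac{y_l^2}{a_0a_l}+\frac{(\sum_ly_l)^2}{a_0^2}\Big]^{1/2}.$$

*Equivalently, $\sigma_nB(a)=\{\xi:\ \xi^{T}I(a)^{-1}\xi\le(\log n/\pi)^2\}$, where $I(a)$ is the Fisher information of Example 2 with $\nu=1$.*

PROOF. For $\lambda<1$, the support $\lambda^2K$ satisfies (B), with $\Omega=\lambda D$. Let $u_\lambda$ and $|y|_{a,\lambda}$ be the corresponding extremal function and norm. We claim that $|y|_{a,\lambda}\ge|y|_a$ for $a\in\operatorname{int}\lambda^2K$, and that $|y|_{a,\lambda}\to|y|_a$ as $\lambda\uparrow1$.

Substitute $z_l=w_l^2$. Then $D$ corresponds to the complex unit ball, and $K$ to the closed real unit ball. The metric $(\pi/4)^2|dx|_x^2$ becomes the Klein metric

$$\frac{|dw|^2}{1-|w|^2}+\frac{(w\cdot dw)^2}{(1-|w|^2)^2}.$$

The real projective automorphisms of the ball preserve the complex ball and this metric, and they act transitively on unit tangent vectors.

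Normalize $y$ so that $|y|_a=4/\pi$. Choose such an automorphism $A$ taking the tangent vector corresponding to $(a,y)$ to the first coordinate vector $e_1$ at the origin. On the unit disc, let

$$v(\zeta)=\frac2\pi\Big|\arg\frac{1+\zeta}{1-\zeta}\Big| .$$

This function is subharmonic, is harmonic off the real diameter, and equals zero on the diameter and one on the two semicircles. Its normal derivative at zero is $4/\pi$.

The maximum of $v(e_1\cdot Aw)$ over the square roots $w$ of $z$ is psh on $D$ and competes in the definition of $u_\lambda$. Hence $|y|_{a,\lambda}\ge4/\pi$. Conversely, fix $\rho<1$ and let $z(\zeta)$ be the coordinatewise square of $A^{-1}(\zeta e_1)$. For $\lambda$ near one, this map sends $\{|\zeta|\le\rho\}$ into $\lambda D$ and $[-\rho,\rho]$ into $\lambda^2K$. The maximum principle gives $u_\lambda(z(\zeta))\le v(\zeta/\rho)$. Since $z(0)=a$ and $z'(0)=y$, Theorem 1 gives $|y|_{a,\lambda}\le4/(\pi\rho)$. This proves the claim.

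The lower bound in (2) follows from Theorem 5 for the submodel $\lambda^2K$, on letting $\lambda\uparrow1$. Here we use the monotonicity and homogeneity of $C_r$.

For the upper bound, use $u_\lambda(\lambda^2z)$, which is the extremal function of $K$ in $\Omega=D/\lambda$. The proof of Lemma 1 applies to this domain. Besides the condition on $\psi$, it needs only that $K\subset\Omega$, that $\phi\le1/\psi(0)$, and that (4) holds with "$\ge$". The proof of Theorem 2 uses $1/\phi$ only near $a$, so it applies as well. The norm at $a$ is now $\lambda^2|y|_{\lambda^2a,\lambda}\ge\lambda^2|y|_{\lambda^2a}$, and the right side tends to $|y|_a$ as $\lambda\uparrow1$. □

REMARK. We have not treated unbounded $K$, estimation at points of $\partial K$, or families that mix types (A) and (B) in different coordinates. The global formula (3) is not claimed in the setting of Corollary 2.

## 6 Appendix

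PROOF OF LEMMA 1. We correct $F$ to a holomorphic function, in the manner of Hörmander and Wermer (1968). The domain $\Omega$ is pseudoconvex and $2s\sigma u$ is psh. By Theorem 4.4.2 of Hörmander (1990), there is a solution of $\bar\partial W=\bar\partial F$ with

$$\int_\Omega|W|^2e^{-2s\sigma u}(1+|z|^2)^{-2}\le\int_\Omega|\bar\partial F|^2e^{-2s\sigma u}\le Ce^{-2\gamma\sigma}.$$

Then $T=F-W=\sum b_jz^j$ is holomorphic on $\Omega$, and

$$\int_\Omega|T|^2e^{-2s\sigma u}(1+|z|^2)^{-2}\le C.$$

On a ball of fixed radius, the modulus of $W$ at the centre is at most a constant times the sum of the $L_2$ norm of $W$ and the supremum of $|\bar\partial W|$ [Hörmander and Wermer (1968)]. Choose the radius so that $u$ oscillates by less than $\gamma/2$ on the ball. This gives, on each compact subset of $\Omega$,

$$|T-F|\le Ce^{s\sigma u-\gamma\sigma/2}. \tag{20}$$

In particular, $\|T-F\|_K\le Ce^{-\gamma\sigma/2}$.

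CASE (A). Since $u\le\log(1+|z|)+C$, the integral bound forces $T$ to be a polynomial of degree at most $s\sigma+2$. Integration over the unit polydisc gives $|b_j|\le C^\sigma$. The statistic $t=\sum b_jt_j$ has $E_xt=\phi(x)T(x)$. By (9), and because $C^\sigma=n^{o(1)}$, it also has $E_x|t|^2\le n^{s+o(1)}$.

CASE (B). Since $u\le1$, the $L_2(\Omega)$ norm of $T$ is at most $Ce^{s\sigma}$. Cauchy's inequalities on $\lambda\Omega$ give

$$|b_j|\,\|z^j\|_\Omega\le C_\lambda\lambda^{-|j|}e^{s\sigma}\qquad\text{for every }0<\lambda<1 .$$

Now $K\subset\lambda_0\Omega$ for some $\lambda_0<1$. So, for a large constant $A$, the terms of $T$ with $|j|>A\sigma$ contribute at most $e^{-\sigma}$ on $K$. The statistic $t=\sum_{|j|\le A\sigma}b_jt_j$ therefore has the required bias. By (4) and (B),

$$E_x|t|^2\le C\sum_{|j|\le A\sigma}\frac{|b_j|^2\|x^j\|_K}{\psi(j)}\le C\sum_{|j|\le A\sigma}\frac{|b_j|^2\|z^j\|_\Omega^2}{\psi(j)\|z^j\|_D}\le e^{2s\sigma+o(\sigma)}=n^{s+o(1)}.$$

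This proves Lemma 1. □

PROOF OF LEMMA 2. Consider first model (1), and let $\varepsilon>0$. The open sets $\{x:x_l<e^\varepsilon x_l'\text{ for all }l\}$, $x'\in\operatorname{int}K$, cover $K$. Take a finite subcover, and integrate over a small cube with lowest corner at each selected $x'$. This shows that

$$p_0(j)\ge c_\varepsilon e^{-\varepsilon|j|}\psi(j)\|x^j\|_K .$$

The function $T/\phi=\sum b_jz^j$ has $b_j=t(j)\psi(j)$, and $t(j)^2p_0(j)\le\|t\|^2$. Hence

$$|b_j|\le C\|t\|\times\begin{cases}\exp\{-(\tau/2+o(1))|j|\log|j|\}&\text{under (A)},\\ e^{o(|j|)}/\|z^j\|_\Omega&\text{under (B)}.\end{cases} \tag{21}$$

In Example 4, $b_j=E[t(Z)He_j(Z)]/j!$, and $p_0(w)$ is at least $ce^{-C|w|}$ times the standard normal density. So (21) follows from (10) and the Cauchy–Schwarz inequality.

In every case, $T/\phi$ is holomorphic on $\Omega$ and is bounded by $C\|t\|$ on each compact subset. Choose $U\subset L_{1/2}$ so small that $\phi$ is holomorphic and bounded on $U$. This proves the first assertion.

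Suppose next that $\|t\|\le\sqrt n$ and $\|T\|_K\le1$. Under (A), (21) shows that the sum of the terms with $|j|>(1+\varepsilon)\sigma$ tends to zero uniformly on bounded sets. The remaining polynomial is bounded on $K$. By the definition of $u$, its modulus is at most $Ce^{(1+\varepsilon)\sigma u}$. Under (B), $|T/\phi|\le C_be^\sigma$ on $L_b$ for every $b<1$. Applying (5) to $b\sigma^{-1}(\log|T/\phi|-C)$, with $C$ large in terms of $b$, gives $\log|T/\phi|\le C+\sigma u/b$ on $L_b$. As $\varepsilon$ and $b$ are arbitrary, $|T|\le e^{\sigma u+o(\sigma)}$ on $U$ in both cases.

Finally, assume (17) and suppose that $A=\|T\|_K>1$. The bound just proved applies to $T/A$. For each $\varepsilon>0$ and large $n$, Cauchy's estimates then bound the gradient of $T/A$ by $e^{\varepsilon\sigma}$ on a fixed neighbourhood of $K$. So $T/A$ has constant sign and modulus at least $1/2$ within distance $e^{-\varepsilon\sigma}/2$ of a point of $K$ where $|T|=A$.

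By the cone condition, this region contains a ball of radius $ce^{-\varepsilon\sigma}$ lying in $K$. A bump function $h\in\mathcal H$ on that ball gives

$$1\ge\Big|\int hT\Big|\ge cAe^{-(N+d)\varepsilon\sigma}.$$

Therefore $A\le e^{o(\sigma)}$, which proves Lemma 2. □
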